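# Crossed paths in a multiple-slit quantum neuron can be cancelled if and only if the index contrast is at most three

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the multi-barrier, multiple-slit neuron of Ezhov, Khromov and Berman, the inputs are the refractive indices of $d$ gaps and every photon path acts as a hidden unit. The paths cannot be chosen one by one: slits cut for two paths also open the paths that cross from one to the other. We ask whether further slits can cancel the crossed paths for all inputs at once. For $d\ge3$ and indices in $(a,b)$, we prove that this is possible to arbitrary accuracy if and only if $b\le 3a$. Up to this threshold, the limits of attainable amplitudes are exactly the solutions of one explicit linear partial differential equation. Above it they obey an additional rank-one constraint. The constraint is visible in the detection probability, even if the gap widths, the detector position and complex slit transmissions are all trainable. The criterion is also found for unequal index ranges.

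## I. Introduction

An optical system can be linear in the field and still depend nonlinearly on its own parameters. Ezhov, Khromov and Berman [1] used this fact to build a quantum neuron from a stack of slitted barriers. The refractive indices between the barriers are the inputs, and the slit positions are trained. A similar principle, now called structural nonlinearity, underlies several recent optical networks [2,3].

The attraction of the slit neuron is that the number of paths grows exponentially with the number of barriers. Ezhov [4] regards these paths as the hidden units of a two-layer network, and Gulbahar [5] has proposed related multi-plane devices. In an ordinary network, however, a hidden unit can be added without touching the others. Here two paths through three barriers generally bring six more with them. In [1], universality was proved after replacing the correlated paths by independent waveguides.

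The closest later approximation theorems also use independent terms. Savinson, Norris, Mishra and Lanthaler [6] characterize universality for sums of separately weighted responses to separately rescaled copies of the input. Rahman, Shen and Ozcan [7] obtain error bounds for diffractive processors in which every Fourier feature has its own input pixel. Neither theory applies to a device in which each input fills a whole gap and all paths through the slits are open.

We therefore ask: *can a slit neuron imitate an arbitrary selection of its own paths?* The answer depends only on the ranges of the inputs. For $d\ge3$ and indices in $(a,b)$, it is as follows.

1. The limits of freely weighted sums of paths are the solutions of one constant-coefficient equation (Theorem 1).
2. If $b\le3a$, plain open slits approximate all these solutions, with the gap widths and the detector fixed in advance (Theorem 2).
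3. If $b>3a$, a sum of two paths can already be out of reach (Theorem 3). An obstruction remains when the phase is discarded and the whole geometry is trained (Theorem 4).

The indices $1$ and $5/3$ used in [1] are below the threshold. A range from air to germanium, whose index is about $4$, is above it.

## II. The slit model and its equation

Let $d\ge2$ and take $\lambda/2\pi$ as the unit of length. A *geometry* $g=(h_1,\dots,h_d,t)$ consists of the gap widths $h_j>0$ and the transverse position $t$ of the detector. A *path* is a vector $r=(r_1,\dots,r_{d-1})$ of real positions on the barriers. With $r_0=0$ and $r_d=t$, its amplitude according to [1] is

$$e_r(n)=\prod_{j=1}^d\frac{e^{in_jl_j}}{l_j},\qquad l_j=\sqrt{h_j^2+x_j^2},\qquad x_j=r_j-r_{j-1}.\tag{1}$$

A *path sum* is a finite sum $A=\sum_r w(r)e_r$ with complex coefficients. It is a *weighted slit amplitude* if $w(r)=w_1(r_1)\cdots w_{d-1}(r_{d-1})$. It is a *slit amplitude* if, in addition, each $w_j$ is the indicator of a finite set. The output of the neuron is $|A|^2$.

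The inputs range over
$$\Omega=\prod_{j=1}^d(a_j,b_j),\qquad 0<a_j<b_j<\infty .$$
Approximation always means uniform approximation on compact subsets of $\Omega$. Let $\mathcal S_g$ and $\mathcal P_g$ be the closures of the slit amplitudes and of the path sums of geometry $g$. Our question is whether $\mathcal S_g=\mathcal P_g$.

Call an inner gap $j\in\{2,\dots,d-1\}$ *exposed* if
$$b_k-a_k>2a_j\quad\text{for every }k\ne j.\tag{2}$$
For $\Omega=(a,b)^d$ this means $b>3a$.

We write $D=-i\partial$. We use the Paley–Wiener–Schwartz theorem [8, Theorem 7.3.1] and two further facts about compactly supported distributions.

- *Malgrange's division theorem* [8, Theorem 7.3.2]. If $P$ is a nonzero polynomial and $\hat\nu/P$ is entire, then $\nu=P(D)v$ for a distribution $v$ supported in the convex hull of $\operatorname{supp}\nu$.
- *The Titchmarsh–Lions theorem* [8, Theorem 4.3.3]. The convex hull of $\operatorname{supp}(u*v)$ is the sum of the convex hulls of $\operatorname{supp}u$ and $\operatorname{supp}v$.

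Since $\sum x_j=t$, the lengths of every path form a zero of
$$Q_g(l)=\prod_{\epsilon\in\{\pm1\}^d}\Big(t-\sum_{k=1}^d\epsilon_k\sqrt{l_k^2-h_k^2}\Big).\tag{3}$$
This is a polynomial in $(l,g)$, even in each $l_k$. Its degree in $l$ is $N=2^d$, and its top-degree part is $Q_0(l)=\prod_\epsilon(\epsilon\cdot l)$. It is monic in each $l_j$, with the $N$ roots
$$\pm\Big[h_j^2+\Big(t-\sum_{k\ne j}\epsilon_k\sqrt{l_k^2-h_k^2}\Big)^2\Big]^{1/2}.\tag{4}$$

If $t\ne0$, these roots are generically simple, and we put $P_g=Q_g$. If $t=0$, the signs $\epsilon$ and $-\epsilon$ give the same roots, and $Q_g=P_g^2$ for a polynomial $P_g$ with generically simple roots. In the one symmetric case $d=2$, $t=0$, $h_1=h_2$, we put $P_g=l_1-l_2$ instead. In every case $P_g$ has no repeated factor.

***Theorem 1***: $\mathcal P_g$ is the space of continuous functions on $\Omega$ that satisfy $P_g(D)A=0$ in the sense of distributions.

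***Proof***: Every $e_r$ is a solution, and the solutions form a closed space. For the converse, let $\nu$ be a compactly supported measure in $\Omega$ that annihilates all $e_r$. The entire function $F(l)=\int e^{il\cdot n}d\nu(n)$ then vanishes at $l(x)$ for all real $x$ with $\sum x_j=t$.

Continue this identity analytically in the complex hyperplane $\sum x_j=t$. Outside the symmetric case, the branching sets $x_j=\pm ih_j$ are distinct, and a small loop around one of them changes the sign of $l_j$ alone. So $F$ vanishes for every choice of the square roots, that is, on the whole zero set of $P_g$. In the symmetric case this conclusion is immediate.

It follows that $F/P_g$ is entire, and $\nu=P_g(-D)v$ with $v$ compactly supported in the convex set $\Omega$. Hence $\nu$ annihilates the mollifications of every solution, and so the solution itself. The Hahn–Banach theorem finishes the proof. ■

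For one barrier with $t=0$ and $h_1\neq h_2$, this is the Klein–Gordon equation
$$\partial_{n_1}^2A-\partial_{n_2}^2A+(h_1^2-h_2^2)A=0,$$
with the two refractive indices in the roles of time and space.

## III. Cancellation of the crossed paths

We shall move slits far along the barriers and study the amplitude as a function of their position $s$. Say that $H$ *has frequencies in* $[\alpha,\beta]$ if it is holomorphic outside some disc and satisfies there
$$|H(s)|\le C\max\big(e^{-\alpha\operatorname{Im}s},\,e^{-\beta\operatorname{Im}s}\big).$$
A length $\sqrt{h^2+(s-u)^2}$, continued from large positive $s$, is holomorphic outside a disc and equals $s+O(1)$. Suppose that only $l_j$ and $l_k$ depend on $s$, both in this way, and that $\nu$ is a measure on a compact set $E$. Then $\int e_r\,d\nu$ has frequencies in any interval containing the values of $n_k+n_j$ on $E$. If the sign of $l_j$ is reversed, the same holds with $n_k-n_j$.

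Part (ii) of the next lemma is a form of the Sturm–Hurwitz principle that a function with a spectral gap must oscillate; see [9].

***Lemma 1***: A function $H$ vanishes identically in each of the following cases.

(i) It has frequencies in each of two disjoint compact intervals.

(ii) It has frequencies in $[\alpha,\beta]$ with $\alpha>0$, and $\operatorname{Re}H(s)\ge0$ for all large positive $s$.

***Proof***: (i) Take $\gamma$ strictly between the intervals. Then $|e^{-i\gamma s}H(s)|\le Ce^{-\delta|\operatorname{Im}s|}$ for some $\delta>0$. So $e^{-i\gamma s}H$ has a removable singularity at infinity. It decays exponentially on the imaginary axis, so its Laurent series is zero.

(ii) Take $L$ large. Turning the contour to the ray $L+i[0,\infty)$ gives, for every $\varepsilon>0$ and integer $p\ge0$,
$$\Big|\int_L^\infty(s-L)^pH(s)e^{-\varepsilon s}ds\Big|\le C\,p!\,\alpha^{-p-1}.$$
Put $H^*(s)=\overline{H(\bar s)}$ and $G=H+H^*$, so that $G\ge0$ on $[L,\infty)$. Take real parts, let $\varepsilon\to0$, and sum with the weights $(\alpha/2)^p/p!$. This gives $\int_L^\infty e^{\alpha s/2}G\,ds<\infty$. Since $\log G\le e^{\alpha s/2}G-\alpha s/2$, we obtain
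$$\int_L^\infty s^{-2}\log G(s)\,ds=-\infty .$$

The function $e^{i\beta s}G(s)$ is bounded on $\{\operatorname{Im}s>0,\ |s|>L\}$, which $s+L^2/s$ maps conformally onto the upper half-plane. A nonzero bounded holomorphic function $f$ on that half-plane satisfies $\int(1+x^2)^{-1}\log|f(x)|\,dx>-\infty$ [10, Chapter III]. Therefore $G=0$. Thus $H=-H^*$ also has frequencies in $[-\beta,-\alpha]$, and (i) applies. ■

We next show that complex transmissions add nothing to plain slits. Approximation by sums with unit coefficients is a classical subject, associated with Korevaar and developed by Borodin; see the survey [11].

***Lemma 2***: For every $\Omega$, all weighted slit amplitudes of geometry $g$ belong to $\mathcal S_g$.

***Proof***: Fix a compact $E\subset\Omega$. It suffices to replace the weights on one barrier $j$ by plain slits, with arbitrarily small error on $E$ and with the other barriers unchanged. The barriers can then be treated in turn.

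Let $F_s\in C(E)$ be the amplitude when barrier $j$ has a single plain slit at $s$. Two lengths grow with $s$, so
$$\|F_s\|+\|\partial_sF_s\|=O(s^{-2}).$$
For a complex measure $\nu$ on $E$, the function $H(s)=\int F_s\,d\nu$ is real-analytic on $\mathbf R$. It has frequencies in a positive interval, because $n_j+n_{j+1}>0$. By Lemma 1(ii), if $\operatorname{Re}H\ge0$ on $(L,\infty)$, then $H=0$ on $\mathbf R$. By the separation theorem, for every $L$ the closed convex cone generated by $\{F_s:s>L\}$ contains the complex span of all $F_s$.

The given amplitude is therefore as close as we wish to $\int F_s\,dM(s)$, where $M$ is a nondecreasing step function with finitely many jumps and $M=0$ on $(-\infty,L]$. Replace $M$ by its integer part. Integration by parts bounds the change by
$$\int_L^\infty\|\partial_sF_s\|\,ds=O(1/L),$$
independently of $M$. We now have slits with integer multiplicities. By continuity, each multiple slit can be replaced by distinct nearby slits. ■

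A set $J$ of inner gaps cuts the row of barriers into blocks, gap $j$ lying between barriers $j-1$ and $j$. Let $\mathcal C(J)$ be the closure of the path sums whose coefficient $w$ is a product of finitely supported functions, one for each block. Then $\mathcal C(\emptyset)=\mathcal P_g$, and $\mathcal C(\{2,\dots,d-1\})=\mathcal S_g$ by Lemma 2.

***Lemma 3***: Let $j\in J$ and $k\in\{1,\dots,d\}\setminus\{j\}$. Suppose that $b_k-a_k\le2a_j$ and that no element of $J$ lies strictly between $j$ and $k$. Then $\mathcal C(J)=\mathcal C(J\setminus\{j\})$.

***Proof***: Reading the device backwards if necessary, assume $k>j$. Let $\mathbf u$ denote a partial path through the block that ends at barrier $j-1$, and $\mathbf v$ a partial path through the next block. The latter block contains the barriers $j,\dots,k-1$. Fix the factors of all other blocks, and let $F(\mathbf u,\mathbf v)$ be the path sum in which these two blocks carry only $\mathbf u$ and $\mathbf v$. We must approximate, on a compact $E\subset\Omega$, any finite sum $\sum_p\gamma_pF(\mathbf u_p,\mathbf v_p)$.

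Let $\mathbf v_q(s)$ be $\mathbf v_q$ with $r_j,\dots,r_{k-1}$ all increased by $s$. In $F(\mathbf u_p,\mathbf v_q(s))$ only two lengths depend on $s$:
$$l_j=\sqrt{h_j^2+(s-s_{pq})^2},\qquad l_k=\sqrt{h_k^2+(s-s')^2}.$$
Here $s_{pq}=r_{j-1}(\mathbf u_p)-r_j(\mathbf v_q)$, while $s'$ runs over a finite set $V_q$ that does not depend on the $\mathbf u_p$. After moving the $\mathbf u_p$ slightly, we may assume that for each $q$ the numbers $s_{pq}$ are distinct and lie outside $V_q$.

Let $Z$ be the span of the functions $\sum_pF(\mathbf u_p,\mathbf v)$, with $\mathbf v$ arbitrary. Every element of $Z$ has coefficients that factor at all gaps of $J$. So it suffices to prove that each $F(\mathbf u_q,\mathbf v_q)$ lies in the closure of $Z$ in $C(E)$.

Let a measure $\nu$ on $E$ annihilate $Z$. Fix $q$ and put
$$H_p(s)=\int F(\mathbf u_p,\mathbf v_q(s))\,d\nu .$$
Then $\sum_pH_p=0$ on $\mathbf R$. Continue this identity from $s_{qq}$ vertically upwards, once around $s_{qq}+ih_j$, and back. The branch points of all other square roots have different real parts. Hence each $H_p$ with $p\ne q$ returns to itself, while $H_q$ becomes the function $H_q^-$ in which $l_j$ has the opposite sign. Thus $H_q=H_q^-$ near $s_{qq}$, and by analyticity on all of $\mathbf R$.

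The frequencies of $H_q$ come from $n_k+n_j$, and those of $H_q^-$ from $n_k-n_j$. On $E$,
$$n_k-n_j<b_k-a_j\le a_k+a_j<n_k+n_j .$$
Lemma 1(i) gives $H_q=0$. In particular $H_q(0)=0$, and the Hahn–Banach theorem applies. ■

***Theorem 2***: If no inner gap is exposed, then $\mathcal S_g=\mathcal P_g$ for every geometry $g$.

***Proof***: Choose $k$ for which $b_k-a_k$ is least. Since no gap is exposed, $b_k-a_k\le2a_j$ for every inner $j\ne k$. Starting from $J=\{2,\dots,d-1\}$, remove these $j$ by Lemma 3 in order of increasing distance from $k$. If $k$ is itself inner, $J=\{k\}$ remains. As $k$ is not exposed, Lemma 3 removes it too. ■

For $d=2$ there is no inner gap, so the theorem holds for all index ranges.

## IV. The rank-one constraint

From now on $d\ge3$ and the gap $j$ is exposed. Write $\tau=n_j$, and let $y\in\mathbf R^m$, $m=d-1$, collect the other inputs. By (2) we can fix $c\in(a_j,b_j)$ such that the box
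$$W=\prod_{k\ne j}(a_k+c,\ b_k-c)$$
is not empty.

A path sum is an entire function of $n$, so we may define $TA(y)=\partial_\tau A(0,y)$. The derivative of $e^{i\tau l_j}/l_j$ at $\tau=0$ equals $i$, whatever $l_j$ is. This removes the only factor that couples the two sides of gap $j$. Every weighted slit amplitude therefore satisfies
$$TA=f_1(n_1,\dots,n_{j-1})\,f_2(n_{j+1},\dots,n_d).$$
Any distributional limit $\Theta$ of such functions on $W$ obeys
$$\Theta(\varphi\otimes\psi)\,\Theta(\varphi'\otimes\psi')=\Theta(\varphi\otimes\psi')\,\Theta(\varphi'\otimes\psi)\tag{5}$$
for all test functions in the two groups of variables.

The value $\tau=0$ is not an admissible input. But the equation $Q_g(D)A=0$ propagates with speed at most one in each coordinate, so the admissible inputs determine $TA$ on $W$. We need this uniformly in $g$. In Lemmas 4–7 we allow all $g\in[0,\infty)^d\times\mathbf R$.

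Write $Q_g(z,\zeta)$, where $z=l_j$ and $\zeta$ is dual to $y$. If $|z_1^2-z_2^2|\le h^2$, then $z_1$ is within $h$ of $z_2$ or of $-z_2$. Hence the roots (4) satisfy
$$|\operatorname{Im}z|\le\sum_{k\ne j}|\operatorname{Im}\zeta_k|+C,\qquad |z|\le\sum_{k\ne j}|\zeta_k|+C,$$
with $C$ locally bounded in $g$.

For $0\le p<N$, let $Y_p(\tau,\zeta)$ solve $Q_g(D_\tau,\zeta)Y_p=0$ with $\partial_\tau^qY_p(0,\zeta)=\delta_{pq}$ for $0\le q<N$. A prime on these functions means $\partial_\tau$. The last of them is
$$Y(\tau,\zeta):=Y_{N-1}(\tau,\zeta)=\frac{i^{1-N}}{2\pi i}\oint\frac{e^{iz\tau}}{Q_g(z,\zeta)}\,dz,\tag{6}$$
where the contour surrounds all roots. The others are combinations of its $\tau$-derivatives, with coefficients polynomial in $(\zeta,g)$. The integral in (6) is a divided difference, so it is bounded in terms of the $(N-1)$th derivative of the numerator on the convex hull of the roots. Consequently, for every $q$,
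$$|\partial_\tau^qY_p(\tau,\zeta)|\le C_q(1+|\zeta|)^{M_q}\exp\Big(|\tau|\sum_{k\ne j}|\operatorname{Im}\zeta_k|\Big),\tag{7}$$
locally uniformly in real $\tau$ and in $g$.

***Lemma 4***: Let $\varphi\in C_c^\infty(W)$ and $\eta>0$. There are continuous functions $\rho_g$, supported in one compact subset of $\Omega\cap\{|\tau-c|<\eta\}$ and depending continuously on $g$ in the supremum norm, such that
$$\iint\rho_g(\tau,y)\,u(\tau)e^{i\zeta\cdot y}\,d\tau\,dy=u'(0)\int\varphi(y)e^{i\zeta\cdot y}dy\tag{8}$$
whenever $\zeta$ is real and $Q_g(D_\tau,\zeta)u=0$. In particular, $\int\rho_gA=\int\varphi\,TA$ for every path sum $A$ of geometry $g$.

***Proof***: For every $\tau$ we have $u'(0)=\sum_pY_p'(-\tau,\zeta)u^{(p)}(\tau)$. Multiply by a smooth function $\theta(\tau)$ of integral one, supported close to $c$, and integrate by parts. This gives $u'(0)=\int\kappa(\tau,\zeta)u(\tau)\,d\tau$, where
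$$\kappa(\tau,\zeta)=\sum_p(-\partial_\tau)^p\big[\theta(\tau)Y_p'(-\tau,\zeta)\big].$$
Define $\rho_g$ by
$$\int\rho_g(\tau,y)e^{i\zeta\cdot y}dy=\kappa(\tau,\zeta)\int\varphi(y)e^{i\zeta\cdot y}dy .$$
Then (8) holds. By (7) and the Paley–Wiener–Schwartz theorem, $\rho_g(\tau,\cdot)$ is supported in $\operatorname{supp}\varphi+[-\tau,\tau]^m$. This gives the required support when $\theta$ is concentrated close enough to $c$. Continuity follows from (7) and dominated convergence. ■

***Theorem 3***: Suppose that some inner gap is exposed. If two paths $r,r'$ have different first lengths $l_1$ and different last lengths $l_d$, then $e_r+e_{r'}\notin\mathcal S_g$.

***Proof***: Otherwise, by Lemma 4, $T(e_r+e_{r'})$ would satisfy (5) on $W$. But it is a sum of two products of exponentials. The two left factors are linearly independent, and so are the two right factors. Test functions dual to these factors violate (5). ■

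## V. Detection probabilities

Theorem 3 does not yet restrict the outputs. The functions $|A|^2$ may converge while the phases oscillate ever faster and the geometry escapes to infinity. We shall exclude both effects by choosing a target that vanishes to order $N-1$ on the plane $\tau=c$.

The first lemma shows that the equation really propagates to the corners of the cube allowed by (7). Let $\mathbf 1=(1,\dots,1)\in\mathbf R^m$.

***Lemma 5***: For every $g$, the distribution $\Gamma$ with Fourier transform $Y'(-c,\zeta)$ is supported in $[-c,c]^m$, and its support contains $c\mathbf 1$ and $-c\mathbf 1$.

***Proof***: The inclusion follows from (7). The distribution is even, since $Q_g$ is even in $\zeta$. If its support missed $c\mathbf 1$, then $Y'(-c,i\sigma\mathbf 1)$ would be $O(e^{(cm-\delta)\sigma})$ as $\sigma\to+\infty$, for some $\delta>0$. We show that it is not.

At $\zeta=i\sigma\mathbf 1$, each root (4) equals $iq\sigma+O(1)$ with $q\in\{m,m-2,\dots,-m\}$. Exactly two roots have $q=m$. They are
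$$z_\pm=\sqrt{h_j^2+(iS\pm t)^2},\qquad S=\sum_{k\ne j}\sqrt{\sigma^2+h_k^2},$$
and $z_+-z_-=2t+O(\sigma^{-2})$.

By (6), the other roots contribute $O(\sigma e^{c(m-2)\sigma})$ to $Y'(-c,i\sigma\mathbf 1)$. Up to a constant of modulus one, the pair $z_\pm$ contributes the divided difference at $z_+,z_-$ of
$$f(z)=ze^{-icz}\,\frac{(z-z_+)(z-z_-)}{Q_g(z,i\sigma\mathbf 1)} .$$
For $z=im\sigma+O(1)$ we have $|f(z)|\asymp\sigma^{3-N}e^{cm\sigma}$ and
$$\frac{f'(z)}{f(z)}=-ic-\frac{i\gamma}{\sigma}+O(\sigma^{-2}),\qquad \gamma=\frac1m-\sum_{\text{other roots}}\frac1{m-q}\le\frac1m-\frac{N-2}{2m}<0 .$$

If $t=0$, then $z_+=z_-$ and the divided difference is $f'(z_-)$, whose modulus is asymptotic to $c|f(z_-)|$. If $t\ne0$, then
$$f(z_+)/f(z_-)=\exp\big(-2ict-2i\gamma t/\sigma+O(\sigma^{-2})\big).$$
For large $\sigma$ this differs from $1$ by at least a constant times $1/\sigma$, whether or not $e^{-2ict}=1$. In both cases $|Y'(-c,i\sigma\mathbf 1)|$ is at least a constant times $\sigma^{2-N}e^{cm\sigma}$. ■

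***Lemma 6***: If the coefficients of the polynomial $l\mapsto Q_g(l+\xi)$ are bounded on a set of pairs $(g,\xi)$ with $\xi\in\mathbf R^d$, then this set is bounded.

***Proof***: Since $Q_g$ is even, the part of degree $N-1$ in $Q_g(l+\xi)$ is $\xi\cdot\nabla Q_0(l)$. The linear map $\xi\mapsto\xi\cdot\nabla Q_0$ is injective, because invariance of $Q_0$ along $\xi$ forces $\epsilon\cdot\xi=0$ for all $\epsilon$. So $\xi$ is bounded, and then so are the coefficients of $Q_g$.

Set all variables except $l_p$ equal to zero. A monic polynomial with bounded coefficients has bounded roots. By (4), the numbers
$$h_p^2+\Big(t+i\sum_{k\ne p}\epsilon_kh_k\Big)^2$$
are bounded for all $p$ and $\epsilon$. Averaging over $\epsilon$ bounds $h_p^2+t^2-\sum_{k\ne p}h_k^2$, and hence all differences $h_k^2-h_{k'}^2$. Averaging with the weight $\epsilon_k\epsilon_{k'}$, where $k,k',p$ are distinct, bounds $h_kh_{k'}$. These two bounds control every $h_k$, and then $t$. ■

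The next proof uses limits of normalized translates of a polynomial, as in Hörmander's localizations at infinity [8, Section 10.2].

***Lemma 7***: Let $U=I\times O$, where $I=(c-\eta,c+\eta)$ and $O\subset\mathbf R^m$ is bounded and open, and let $K\subset O$ be compact. Let $A\not\equiv0$ be continuous on $U$, vanish outside $I\times K$, and satisfy $|A|\le C|\tau-c|^{N-1}$. Suppose that smooth functions $A_\mu$ satisfy $Q_{g_\mu}(D)A_\mu=0$ and $|A_\mu|\to|A|$ uniformly on $U$. Then the sequence $g_\mu$ is bounded, and no subsequence of $A_\mu$ tends to zero as distributions on $U$.

***Proof***: Suppose that, along a subsequence, either $|g_\mu|\to\infty$ or $A_\mu\to0$ as distributions. Choose $\psi_0\in C_c^\infty(U)$ with $\psi_0A\not\equiv0$, and let $\Phi_\mu$ be the Fourier transform of $\psi_0A_\mu$. Its $L^2$ norm has a positive limit.

In the first case put $X_\mu=\mathbf R^d$. In the second case $\Phi_\mu\to0$ pointwise and boundedly, and we put $X_\mu=\{|\xi|\ge R_\mu\}$ with $R_\mu\to\infty$ slowly enough. In both cases
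$$\liminf\int_{X_\mu}|\Phi_\mu|^2>0,$$
and $|(g_\mu,\xi_\mu)|\to\infty$ for any choice of $\xi_\mu\in X_\mu$.

Choose a sequence $\psi_1,\psi_2,\ldots\in C_c^\infty(U)$ with $\sum_p\|\psi_pA\|_2^2<\infty$ that contains three families:

(a) small nonzero multiples of cutoffs equal to one on compact sets exhausting $U$;

(b) countably many functions supported off $I\times K$, whose nonzero sets cover $U\setminus(I\times K)$, each repeated infinitely often;

(c) the functions $\delta^{3/4-N}\theta((\tau-c)/\delta)\chi(y)$ for $\delta=\eta/2,\eta/4,\dots$, where $\theta\in C_c^\infty(0,1)$ is nonnegative and nonzero, and $\chi\in C_c^\infty(O)$ equals one near $K$.

This is possible because the functions (b) contribute zero to the sum, and each function (c) contributes $O(\delta^{1/2})$.

Plancherel's theorem gives, for the Sobolev norm of order $-d$,
$$\int_{\mathbf R^d}\|e^{-i\xi\cdot n}\psi_pA_\mu\|_{H^{-d}}^2\,d\xi=C_d\|\psi_pA_\mu\|_2^2 .$$
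Let $p_\mu\to\infty$ so slowly that $\sum_{p\le p_\mu}\|\psi_pA_\mu\|_2^2$ stays bounded. Comparing integrals over $X_\mu$, we find a constant $C'$ and, for large $\mu$, points $\xi_\mu\in X_\mu$ such that
$$\sum_{p\le p_\mu}\|e^{-i\xi_\mu\cdot n}\psi_pA_\mu\|_{H^{-d}}^2<C'|\Phi_\mu(\xi_\mu)|^2 .$$
Put $B_\mu=e^{-i\xi_\mu\cdot n}A_\mu/\Phi_\mu(\xi_\mu)$. By (a), a subsequence converges to a distribution $B$ on $U$. It satisfies
$$B(\psi_0)=1,\qquad\sum_p\|\psi_pB\|_{H^{-d}}^2\le C'.$$
By (b), it is supported in $I\times K$.

We have $Q_{g_\mu}(D+\xi_\mu)B_\mu=0$. By Lemma 6, the largest coefficient of this operator tends to infinity in modulus, while the part of degree $N$ is fixed. Divide by that coefficient and pass to a subsequence. We obtain $P(D)B=0$ for a nonzero polynomial $P$ of degree at most $N-1$.

Let $\hat B(\tau,\zeta)$ be the Fourier transform of $B$ in $y$. For a dense set of real $\zeta$, it solves a nontrivial constant-coefficient equation in $\tau$ of order at most $N-1$, so it is analytic in $\tau$. By (c),
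$$\int\theta\Big(\frac{\tau-c}{\delta}\Big)\hat B(\tau,\zeta)\,d\tau=O(\delta^{N-3/4}).$$
All moments of $\theta$ are positive, so a zero of exact order $q\ge0$ at $c$ would make the left side of exact order $\delta^{q+1}$. Hence the derivatives of orders $0,\dots,N-2$ vanish at $c$, and $\hat B(\cdot,\zeta)=0$. By continuity in $\zeta$ we get $B=0$, contrary to $B(\psi_0)=1$. ■

***Theorem 4***: Suppose that some inner gap is exposed, and let $g_*$ be a geometry with $t\ne0$. There are a path sum $A_*$ of geometry $g_*$, a compact set $E\subset\Omega$ and $\varepsilon>0$ such that
$$\max_E\big|\,|A'|^2-|A_*|^2\big|\ge\varepsilon$$
for every weighted slit amplitude $A'$ of every geometry.

***Proof***: *The target.* Choose $y^-,y^+\in W$ with $y_k^-<y_k^+$ for all $k$. For small $\eta>0$ put
$$I=(c-\eta,c+\eta),\qquad K_\pm=y^\pm\pm c\mathbf 1+[-2\eta,2\eta]^m .$$
We take $\eta$ so small that $\bar I\times K_\pm$ are disjoint subsets of $\Omega$, that $y^\pm+[-4m\eta,4m\eta]^m\subset W$, and that $(4m+2)\eta<y_k^+-y_k^-$ for all $k$.

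Let $\alpha_\pm$ be nonzero smooth functions supported in $y^\pm\pm c\mathbf 1+[-\eta,\eta]^m$. Define $A$ through its Fourier transform in $y$:
$$\hat A(\tau,\zeta)=(\hat\alpha_-(\zeta)+\hat\alpha_+(\zeta))\,Y(\tau-c,\zeta),$$
with $Y$ taken for the geometry $g_*$. By (7), $A$ is a smooth solution of $Q_{g_*}(D)A=0$. Since $t\neq0$, Theorem 1 gives $A\in\mathcal P_{g_*}$. For $\tau\in I$, the function $A$ vanishes unless $y\in K_-\cup K_+$, and it is $O(|\tau-c|^{N-1})$. It does not vanish identically on either $I\times K_-$ or $I\times K_+$.

We claim that $|A|^2$ lies outside the closure of the outputs of weighted slit amplitudes. This suffices, because every path sum $A_*$ close enough to $A$ then has the same property.

*Passing to the limit.* Suppose that $|A_\mu|^2\to|A|^2$, where $A_\mu$ is a weighted slit amplitude of geometry $g_\mu$. Apply Lemma 7 with small neighbourhoods of $K_-$ and of $K_+$. Along a subsequence, $g_\mu\to g$, and $A_\mu$ converges weak-$*$ in $L^\infty$ on compact sets to a function $B$. We have $|B|\le|A|$ and $Q_g(D)B=0$. For $\tau\in I$ we can write $B=B_-+B_+$, where $B_\pm$ is a *nonzero* solution supported in $I\times K_\pm$.

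From here on, $Y$ and $\Gamma$ refer to $g$. The transform $\hat B_\pm(\cdot,\zeta)$ solves $Q_g(D_\tau,\zeta)u=0$ and is $O(|\tau-c|^{N-1})$. So it is a multiple of $Y(\tau-c,\zeta)$:
$$\hat B_\pm(\tau,\zeta)=\hat\beta_\pm(\zeta)\,Y(\tau-c,\zeta).$$
Here $\beta_\pm$ is the weak-$*$ limit of the bounded functions $N!\,\delta^{-N}\int_c^{c+\delta}B_\pm\,d\tau$ as $\delta\to0$. It is supported in $K_\pm$, and it is nonzero because $B_\pm$ is.

For $\varphi\in C_c^\infty(W)$, Lemma 4 and Parseval's formula in $y$ give
$$\int\varphi\,TA_\mu=\int\rho_{g_\mu}A_\mu\longrightarrow\int\rho_gB=\Theta(\varphi),\qquad\Theta=\Gamma*\beta_-+\Gamma*\beta_+ .$$
Hence $\Theta$ satisfies (5) on $W$.

*The missing crossed point.* Near any point of $\operatorname{supp}\Theta$ there are product test functions of arbitrarily small support on which $\Theta$ is nonzero. By (5), whenever $\operatorname{supp}\Theta$ contains two points of $W$, it also contains the point formed from the left coordinates of the first and the right coordinates of the second.

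The support of $\Gamma*\beta_-$ lies in $\{y_k\le y_k^-+2\eta\text{ for all }k\}$. By Lemma 5 and the Titchmarsh–Lions theorem, it contains a point with $\mathbf 1\cdot y\ge\mathbf 1\cdot y^--2m\eta$. That point is within $4m\eta$ of $y^-$ in every coordinate. In the same way, the support of $\Gamma*\beta_+$ lies in $\{y_k\ge y_k^+-2\eta\text{ for all }k\}$ and contains a point within $4m\eta$ of $y^+$.

The two supports are disjoint, so both points belong to $W\cap\operatorname{supp}\Theta$. Their crossed point has
$$y_1\le y_1^-+4m\eta<y_1^+-2\eta,\qquad y_d\ge y_d^+-4m\eta>y_d^-+2\eta .$$
It therefore belongs to neither support, which is a contradiction. ■

Theorems 1–4 together answer our question.

*Corollary*: Let $d\ge3$ and $\Omega=(a,b)^d$. The following statements are equivalent.

(i) $b\le3a$.

(ii) For one geometry, or equivalently for all, $\mathcal S_g$ is closed under addition.

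(iii) For one geometry, or equivalently for all, $\mathcal S_g$ is the space of continuous solutions of $P_g(D)A=0$.

(iv) The output of every path sum can be approximated by outputs of slit neurons with freely trained geometry.

For a general box $\Omega$, the same holds with (i) replaced by the absence of an exposed gap.

## Conclusion

The paths of a slit neuron can be treated as independent hidden units exactly when no gap is exposed. The number three has a simple origin. Separating two paths requires the ranges of $n_k+n_j$ and $n_k-n_j$ to be disjoint. When they overlap for every $k\ne j$, the admissible inputs determine a derivative of the amplitude on part of the plane $n_j=0$, where the two sides of the gap decouple. For a common range $(a,b)$, both changes occur at $b-a=2a$.

These are theorems about the point-slit amplitude (1), and we make no claim for other diffraction laws. Theorem 2 gives no bound on the number of slits, and its slits may be far from the axis or very close together. It would be interesting to know how the required number grows as $b/a$ approaches three.

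## References

[1] A.A. Ezhov, A.G. Khromov and G.P. Berman, Multivariable functions approximation using a single quantum neuron, quant-ph/0105134 (2001).

[2] C.C. Wanjura and F. Marquardt, Fully nonlinear neuromorphic computing with linear wave scattering, *Nature Physics* **20**, 1434 (2024).

[3] M. Yildirim, N.U. Dinc, I. Oguz, D. Psaltis and C. Moser, Nonlinear processing with linear optics, *Nature Photonics* **18**, 1076 (2024).

[4] A.A. Ezhov, On quantum neural networks, arXiv:2104.07106 (2021).

[5] B. Gulbahar, Theory of quantum path computing with Fourier optics and future applications for quantum supremacy, neural networks and nonlinear Schrödinger equations, arXiv:1908.02274 (2019).

[6] B. Savinson, D.J. Norris, S. Mishra and S. Lanthaler, Universality of physical neural networks with multivariate nonlinearity, arXiv:2509.05420 (2025).

[7] M.S.S. Rahman, C.-Y. Shen and A. Ozcan, Universal function approximation via diffractive optical processors: physical limits, error bounds, and learnability, arXiv:2608.04582 (2026).

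[8] L. Hörmander, *The Analysis of Linear Partial Differential Operators*, Vols. I and II, Springer (1983).

[9] A. Eremenko and D. Novikov, Oscillation of Fourier integrals with a spectral gap, *J. Math. Pures Appl.* **83**, 313 (2004).

[10] P. Koosis, *The Logarithmic Integral I*, Cambridge University Press (1988).

[11] P.A. Borodin and K.S. Shklyaev, Density of quantized approximations, *Russian Math. Surveys* **78** (2023).
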